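\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cls}{\mathbb{S}_B^{r,\rho}}
\newcommand{\Ball}{\mathbb{B}_F^1}
\newcommand{\Flat}{\mathbb{B}_{\mathrm{flat}}^1}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Random Factors and One Triangular Product: Short Proofs of the Error Bounds for Quantization with Low-rank Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantized weight matrix is often paired with a low-rank correction. Zhang and Saab proved a lower bound on the worst-case error of such representations, and an upper bound on the error of their algorithm GPTQ-intrinsic LoRA. We give short, self-contained proofs of both theorems at full strength. For the lower bound, we sample the scale and the two low-rank factors at random and compute one expected volume. No nets or covering numbers are needed. The constants improve slightly, and the same argument covers non-spiky matrices. For the upper bound, we compare the diagonal of one matrix product with its Frobenius norm. This uses neither the least squares description of GPTQ nor its error evolution formula.
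\end{abstract}

\section{Introduction}

Storing the weights of a neural network with few bits saves memory but costs accuracy. Some of that accuracy can be regained by adding a matrix of small rank, so that a layer $W$ is replaced by $Q+LR$, with $Q$ on a grid and $L,R$ real. The theory of Zhang and Saab \cite{ZS} for this representation rests on two theorems. The first \cite[Theorem 3.5]{ZS} limits the accuracy of every method that uses a finite alphabet and a bounded correction. The second \cite[Theorem 4.3]{ZS} bounds the error of GPTQ-intrinsic LoRA, their variant of GPTQ \cite{GPTQ}. Each proof builds on earlier results, about coverings of low-rank matrices in one case and about the dynamics of GPTQ in the other. This suggests a question:
\begin{quote}\itshape
Can the two bounds be derived directly from the definitions, with no loss in hypotheses or constants?
\end{quote}
We show that they can, each by a short argument with no auxiliary lemma.

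\medskip\noindent{\bf Notation.}
Weight matrices lie in $\R^{N\times N'}$, which we view as a Euclidean space of dimension $d=NN'$ under the Frobenius norm. Its closed unit ball is $\Ball$, and $\dist$ and $\Vol$ denote distance and Lebesgue measure. We write $\|\cdot\|$ for the Euclidean norm of a vector, $\|\cdot\|_{\op}$ for the operator norm, $\|\cdot\|_\infty$ for the largest absolute value of an entry, and $e_t$ for the $t$-th standard basis vector.

\medskip\noindent{\bf Layer-wise reconstruction.}
The rows of a calibration matrix $X\in\R^{m\times N}$ are sample inputs to the layer, and an approximation is judged by $\|XW-X(Q+LR)\|_F^2$. For $r\le N$, the orthonormal columns of $V_r\in\R^{N\times r}$ are the $r$ leading right singular vectors of $X$. Thus $X_r=XV_rV_r^\top$ is the rank-$r$ truncation of $X$.

\subsection{Contributions and Roadmap}

\begin{itemize}[leftmargin=*]
\item {\bf The lower bound without coverings.} Theorem~\ref{thm:lower} contains \cite[Theorem 3.5]{ZS}. Its proof rests on the fact that shrinking a convex body in $\R^n$ by a factor $\eta$ toward one of its points gives a subset of relative volume $\eta^n$.

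\item {\bf Non-spiky matrices with the same constants.} Corollary~\ref{cor:flat} contains \cite[Corollaries 3.8 and 3.9]{ZS}. Markov's inequality takes the place of the Berry--Esseen theorem.

\item {\bf The upper bound from one product.} Theorem~\ref{thm:upper} is \cite[Theorem 4.3]{ZS}, proved from the update rule of the algorithm. The test matrix in that proof also handles the unregularized case \cite[Theorem 4.5]{ZS}.
\end{itemize}

\section{Related Work}

{\bf Lower bounds.}
The proof in \cite{ZS} starts from the covering bound of Cand\`es and Plan \cite{CP} for low-rank matrices of unit norm, which itself combines nets for the three factors of a singular value decomposition. It adds a net for the norm of the correction and another for the quantization scale, covers the resulting sumset for each integer matrix, and compares volumes. A further argument, using Stirling's formula and the Berry--Esseen theorem, treats non-spiky matrices. Saab, Zhang and Zhang \cite{SZZ} have since removed the bound on the norm of the correction, refined the exponent and the dependence on $X$, and treated other representations. For low-rank corrections they rely on covering estimates for images of polynomial maps. We do not reprove those extensions.

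From \cite{ZS} we keep the count of integer matrices and the classical comparison of volumes. All of the nets are replaced by one random sample. To bound the probability that this sample lands near a given point, we shrink the parameter set toward the point. We borrow this device from the analysis of universal portfolios by Blum and Kalai \cite{BK}. Perturbing a product one factor at a time is standard and also appears in \cite{CP}.

\medskip\noindent{\bf Upper bounds.}
The proof in \cite{ZS} invokes the error evolution formula of \cite{Provable}, which depends on the equivalence between GPTQ and a sequence of least squares problems \cite{Qronos}. It then evaluates an orthogonal projection of the regularized data in singular vector coordinates. Our route is closer to the work identifying GPTQ with Babai's nearest plane algorithm \cite{Babai,Birnick,Chen}. The first half of our proof is Babai's error bound, and we write the iteration as Birnick \cite{Birnick} does. The second half uses the inequality behind the optimality of LDLQ among triangular feedback rules, due to Chee et al.\ \cite{QuIP}. Both facts are rederived here in a line. What we add is a test matrix that makes the entire right-hand side of the theorem appear at once.

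\section{Information Theoretic Lower Bounds by Random Sampling}

We use the class of approximants introduced in \cite{ZS}.

\begin{definition}
Given integers $r,B\ge1$ and $\rho>0$, the set $\Cls$ consists of the matrices $\delta Q+\Lambda\in\R^{N\times N'}$ with
\[
\delta>0,\qquad Q\in\{-B,\dots,B\}^{N\times N'},\qquad \rank\Lambda\le r,\qquad \|\Lambda\|_F\le\rho .
\]
\end{definition}

Throughout this section, assume that $k:=r(N+N'+1)+2<d$ and $\rho\ge1/9$, and put
\begin{equation}\label{eq:eps0}
J=\frac dk,\qquad \kappa=2B+1,\qquad
\epsilon_0=\frac12\cdot\frac{1}{\kappa^{\frac{J}{J-1}}\,(40\rho)^{\frac1{J-1}}}.
\end{equation}

\begin{theorem}[Lower Bound]\label{thm:lower}
Some $A\in\Ball$ satisfies $\dist(A,\Cls)\ge\epsilon_0$. In fact, such an $A$ exists in every compact set $K\subseteq\Ball$ with $\Vol(K)\ge(2/3)^d\Vol(\Ball)$.
\end{theorem}

\begin{remark}
In \cite[Theorem 3.5]{ZS}, the constants $1/2$ and $40$ of \eqref{eq:eps0} are $20/41$ and $41$, it is also assumed that $d>28$, and only approximants of norm at most $2$ are allowed. That theorem therefore follows from the case $K=\Ball$.

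The idea of the proof is that, once the scale and the low-rank factors are fixed, only $\kappa^d$ approximants remain. A random choice of these parameters is nearly right for any given target with a probability that we can bound below. On average, then, these $\kappa^d$ matrices must approximate a definite fraction of $K$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose not. By compactness there is $\epsilon<\epsilon_0$ such that $\dist(A,\Cls)<\epsilon$ for all $A\in K$. Set $\eta=\epsilon/(20\rho)$. Since $\epsilon_0<1/(2\kappa)\le1/6$, we have $\eta<1/10$.

Draw $s',L',R'$ independently and uniformly from the convex bodies
\[
[0,20\rho],\qquad \{L\in\R^{N\times r}:\|L\|_{\op}\le1\},\qquad \{R\in\R^{r\times N'}:\|R\|_F\le\rho\}.
\]
Let $\overline Q=Q/\|Q\|_F$, with $\overline 0=0$, and form the random set of at most $\kappa^d$ matrices
\[
\mathcal C=\bigl\{s'\overline Q+L'R' : Q\in\{-B,\dots,B\}^{N\times N'}\bigr\}.
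\]

Fix $A\in K$ and an element $\delta Q+\Lambda$ of $\Cls$ within $\epsilon$ of it. Write this element as $s\overline Q+LR$, where $L$ has $r$ orthonormal columns (note that $k<d$ gives $r<N$), $\|R\|_F=\|\Lambda\|_F\le\rho$, and $s=\|\delta Q\|_F\le1+\epsilon+\rho\le20\rho$. Thus $s,L,R$ lie in the three bodies. Shrink the bodies toward these points by the factors $\eta^2,\eta,\eta$, respectively. By convexity, each copy lies inside the original body. Hence all three samples fall in the copies with probability $\eta^{2+Nr+rN'}\ge\eta^k$, and in that event
\[
|s'-s|\le20\rho\eta^2=\eta\epsilon,\qquad \|L'-L\|_{\op}\le2\eta,\qquad \|R'-R\|_F\le2\rho\eta .
\]
Since $L'R'-LR=(L'-L)R'+L(R'-R)$, these inequalities give
\[
\dist(A,\mathcal C)\le\epsilon+\eta\epsilon+4\rho\eta\le\epsilon+\frac{\epsilon}{10}+\frac{\epsilon}{5}\le\frac{4\epsilon}3 .
\]

Now integrate over $A\in K$. By Fubini's theorem,
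\[
\eta^k\Vol(K)\ \le\ \mathbb E\,\Vol\bigl\{A:\dist(A,\mathcal C)\le 4\epsilon/3\bigr\}\ \le\ \kappa^d\,(4\epsilon/3)^d\Vol(\Ball).
\]
The hypothesis on $K$ yields $\eta^k\le(2\kappa\epsilon)^d$, that is, $\epsilon/(20\rho)\le(2\kappa\epsilon)^J$. This rearranges to $\epsilon\ge\epsilon_0$, a contradiction.
\end{proof}

The freedom to choose $K$ lets us exclude targets with large entries. The volume estimate needed for this is in Appendix~\ref{app:flat}.

\begin{corollary}[Non-spiky Matrices and Layer-wise Error]\label{cor:flat}
Let $\Flat=\{A\in\Ball:\|A\|_\infty\le\sqrt{3/d}\}$. If $d\ge28$, then some $A\in\Flat$ satisfies $\dist(A,\Cls)\ge\epsilon_0$. For this $A$ and every $X\in\R^{m\times N}$ of full column rank,
\[
\inf_{M\in\Cls}\|X(M-A)\|_F\ge\sigma_{\min}(X)\,\epsilon_0 .
\]
\end{corollary}

For comparison, \cite[Corollary 3.8]{ZS} requires $d\ge144$ and has $20/41$ and $41\sqrt{\pi e/6}$ in place of $1/2$ and $40$.

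\section{GPTQ-intrinsic LoRA}

We first recall the algorithm and then bound its error. No assumption is made on the shape or rank of $X$.

\subsection{The Construction}

Fix $\lambda>0$ and $\delta>0$, and let $\mathcal Q$ round to a nearest point of $\delta\Z$. The algorithm \cite[Algorithm 3]{ZS} sets $L=V_r$ and $\mathbb X=[\,X\ \ XL\,]$, and computes a lower triangular matrix $\Psi$ with
\[
\Psi\Psi^\top=(\mathbb X^\top\mathbb X+\lambda I_{N+r})^{-1}.
\]
For each column $\mathbf w$ of $W$, it starts from $x^{(0)}=(\mathbf w,0)\in\R^{N+r}$ and performs the steps
\begin{equation}\label{eq:update}
q_t=\mathcal Q\bigl(x^{(t-1)}_t\bigr),\qquad u_t=q_t-x^{(t-1)}_t,\qquad
x^{(t)}=x^{(t-1)}+u_t\frac{\Psi e_t}{\Psi_{tt}},\qquad t=1,\dots,N.
\end{equation}
Step $t$ leaves the first $t-1$ coordinates alone, stores $q_t$ in coordinate $t$, and applies the usual GPTQ correction to the rest. The final state $x^{(N)}=(\mathbf q,\mathbf r)$ supplies the corresponding columns of $Q$ and $R$.

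\subsection{Upper Bounds on the Reconstruction Error}

The analysis uses the test matrix
\begin{equation}\label{eq:Z}
Z=\begin{bmatrix}I_N\\-L^\top\end{bmatrix},\qquad\text{for which}\qquad
\mathbb XZ=X-X_r\quad\text{and}\quad\|Z\|_F^2=N+r .
\end{equation}

\begin{theorem}[{\cite[Theorem 4.3]{ZS}}]\label{thm:upper}
For every $\mathbf w\in\R^N$, the output of \eqref{eq:update} satisfies
\begin{equation}\label{eq:upper}
\|X\mathbf w-X(\mathbf q+L\mathbf r)\|^2+\lambda\|\mathbf w-\mathbf q\|^2+\lambda\|\mathbf r\|^2
\le\frac{\delta^2}{4}\Bigl(\|X-X_r\|_F^2+(N+r)\lambda\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
The matrix $T=\Psi^{-1}$ is lower triangular, with $T_{tt}=1/\Psi_{tt}$ and $T^\top T=\mathbb X^\top\mathbb X+\lambda I$. Hence the left side of \eqref{eq:upper} is $\|T(x^{(N)}-x^{(0)})\|^2$, and by \eqref{eq:Z} the right side is $\frac{\delta^2}4\|TZ\|_F^2$.

By \eqref{eq:update}, $T(x^{(t)}-x^{(t-1)})=u_tT_{tt}e_t$, where $|u_t|\le\delta/2$. Also $T_{tt}=(TZ)_{tt}$ for $t\le N$, because $T$ is lower triangular and the top block of $Z$ is $I_N$. Therefore
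\[
\|T(x^{(N)}-x^{(0)})\|^2=\sum_{t=1}^Nu_t^2\,(TZ)_{tt}^2\le\frac{\delta^2}4\|TZ\|_F^2 .\qedhere
\]
\end{proof}

Adding \eqref{eq:upper} over the columns of $W$, and using $\|LR\|_F=\|R\|_F$, gives the bound for a whole layer.

\begin{corollary}[{\cite[Corollary 4.7]{ZS}}]
The matrices returned by GPTQ-intrinsic LoRA satisfy
\[
\|XW-X(Q+LR)\|_F^2+\lambda\|W-Q\|_F^2+\lambda\|LR\|_F^2
\le\frac{\delta^2N'}{4}\Bigl(\|X-X_r\|_F^2+(N+r)\lambda\Bigr).
\]
\end{corollary}

\begin{remark}[Other left factors]
The bottom block of $Z$ was used only to evaluate $\|TZ\|_F$. So if the algorithm is run with an arbitrary $L\in\R^{N\times r}$, then for every $C\in\R^{r\times N}$ the left side of \eqref{eq:upper} is at most
\[
\frac{\delta^2}4\Bigl(\|X-XLC\|_F^2+\lambda N+\lambda\|C\|_F^2\Bigr).
\]
This applies, for example, when $V_r$ is rounded before the GPTQ pass, as in some experiments of \cite{ZS}.
\end{remark}

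When $\lambda=0$, the factor $\Psi$ does not exist, and \cite{ZS} defines step $t$ by two minimizations of $\|\mathbb X(x-x^{(0)})\|$, starting from $x=x^{(t-1)}$. The first varies coordinate $t$ over $\delta\Z$. The second varies coordinates $t+1,\dots,N+r$ over $\R$ and produces $x^{(t)}$. In Appendix~\ref{app:zero} we treat this version with the same matrix $Z$.

\begin{theorem}[{\cite[Theorem 4.5]{ZS}}]\label{thm:zero}
For any choice of minimizers, the output $x^{(N)}=(\mathbf q,\mathbf r)$ of the unregularized algorithm satisfies
\[
\|X\mathbf w-X(\mathbf q+L\mathbf r)\|^2\le\frac{\delta^2}4\|X-X_r\|_F^2 .
\]
\end{theorem}

\section{Conclusions and Future Work}

The lower bound of \cite{ZS} follows from one expected volume, and the upper bound from the diagonal of one matrix product. As in \cite{ZS}, the upper bound is stated for the infinite alphabet $\delta\Z$, and we have not revisited the discussion there of finite alphabets. It would be interesting to know whether a suitable distribution on the factors gives an equally short proof of the bounds in \cite{SZZ}, where the norm of the correction is unrestricted.

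\appendix

\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:flat}}\label{app:flat}

\begin{proof}
Let $A$ be uniform in the cube $\|A\|_\infty\le 3/(2\sqrt d)$. Then $\mathbb E\|A\|_F^2=3/4$, so $\|A\|_F\le1$ with probability at least $1/4$ by Markov's inequality. Since $3/2<\sqrt3$, it follows that $\Vol(\Flat)\ge\frac14(3/\sqrt d)^d$. On the other hand,
\[
\Vol(\Ball)\le\int_{\R^d}e^{d(1-\|x\|^2)/2}\,\mathrm dx=\Bigl(\frac{2\pi e}{d}\Bigr)^{d/2}\le\Bigl(\frac{4.2}{\sqrt d}\Bigr)^d .
\]
Because $(15/14)^{14}\ge2$ and $d\ge28$, we obtain
\[
\frac{\Vol(\Flat)}{\Vol(\Ball)}\ge\frac14\Bigl(\frac57\Bigr)^d=\frac14\Bigl(\frac{15}{14}\Bigr)^d\Bigl(\frac23\Bigr)^d\ge\Bigl(\frac23\Bigr)^d .
\]
Theorem~\ref{thm:lower} with $K=\Flat$ gives the first claim. The second follows from $\|X(M-A)\|_F\ge\sigma_{\min}(X)\|M-A\|_F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

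\begin{proof}
Let $g_t=\mathbb X(x^{(t)}-x^{(0)})$, and let $u_t$ be the change in coordinate $t$ at step $t$. The vector $g_{t-1}$ is orthogonal to columns $t,\dots,N+r$ of $\mathbb X$. This holds for $t=1$ because $g_0=0$, and for $t>1$ by the normal equations of the preceding step. The first minimization therefore has squared objective $\|g_{t-1}\|^2+u_t^2\|Xe_t\|^2$, so $|u_t|\le\delta/2$ unless $Xe_t=0$. In the latter case $(X-X_r)e_t=0$ as well, since $X-X_r=PX$ for an orthogonal projection $P$.

The vector $x^{(t-1)}+u_tZe_t$ is feasible for the second minimization. Moreover, $Ze_t$ is supported on coordinates $t,\dots,N+r$, so $\mathbb XZe_t=(X-X_r)e_t$ is orthogonal to $g_{t-1}$. In both cases, then,
\[
\|g_t\|^2\le\|g_{t-1}+u_t\mathbb XZe_t\|^2\le\|g_{t-1}\|^2+\frac{\delta^2}4\|(X-X_r)e_t\|^2 .
\]
Summing over $t=1,\dots,N$ completes the proof, as $g_N=X(\mathbf q+L\mathbf r)-X\mathbf w$.
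\end{proof}

\end{document}
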